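# Hiding Routines from a Smart Meter Forever: Exponential Mixing Is the Exact Threshold for a Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-based differential privacy for smart meters protects single device activations, but an observer who watches long enough can still learn the household's routine. We determine when this can be prevented. We model a routine as the law of a bounded load process that is stationary, or periodic with a known period, and whose mean is at most a public value $\mu$. The battery is lossless, surplus energy may be discarded, and the long-run draw may exceed $\mu$ by $w$.

For routines whose $\phi$-mixing coefficients halve every $\tau$ steps, with $\tau$ a multiple of the period, we give one online mechanism of capacity $O(\tau/w)$ that does not know the routine. Under it, the entire infinite meter streams of any two routines are within statistical distance $\delta$, for any prescribed $\delta>0$. This capacity is optimal up to a constant factor for fixed $\mu$ and small $w$. Conversely, suppose that the permitted mixing rate is slower than exponential and that $\mu+w$ is below the peak load. Then no online mechanism with a finite battery hides all permitted routines with $(\epsilon,\delta)$-privacy, for any $\epsilon<\infty$ and $\delta<1$.

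## 1 Introduction

A smart meter reports the consumption of a household every few minutes, for years. A rechargeable battery can separate what the meter sees from what the appliances use, and it needs no cooperation from the provider. Acs, Castelluccia and Lecat [1] used a battery to obtain differential privacy. Backes and Meiser [3] extended the guarantee to infinite streams by recharging the battery and discarding a little energy.

That guarantee concerns one activation of one device. Backes and Meiser point out that their adversary can still discover a daily routine, and they leave the privacy of behavior patterns open. Yet routines are what long observation reveals: working hours, sleep, the order in which appliances are used.

There is good reason to expect this leak to be unavoidable. If the average draw is below the peak load, a finite battery occasionally runs low and forces a visible reaction. The frequency and timing of these reactions depend on the routine. A controller could try to learn the routine and compensate for it. But the adversary gathers data as fast as the controller does, and it can test hypotheses that the controller has not yet had time to learn.

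We show that the controller can nevertheless win, and we identify the mixing rates for which it can.

### 1.1 Our Contributions

We normalize the peak load to 1 and consider all routines of known period, mean at most $\mu$, and $\phi$-mixing coefficients bounded by a given nonincreasing function $\phi$. The mechanism must serve every load stream, and its long-run draw on these routines must be at most $\mu+w<1$.

**Possibility (Theorem 1).** Let $\phi(s)=2^{-\lfloor s/\tau\rfloor}$, where $\tau$ is a multiple of the period. Capacity $O(\tau/w)$ suffices to make all routines indistinguishable forever, up to statistical distance $\delta$. The class contains every stationary hidden Markov model with mixing time at most $\tau$ and mean at most $\mu$, whatever its number of states.

The capacity does not depend on $\delta$, which affects only a start-up phase at peak draw. At a polylogarithmic cost in capacity, the budget holds in expectation from the first step (Corollary 1). Differential privacy for single activations can also be added (Corollary 2).

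**Optimality (Theorem 2).** For fixed $\mu$ and small $w$, capacity $\Omega(\tau/w)$ is necessary, whatever $\epsilon<\infty$ and $\delta<1$ are.

**Impossibility (Theorem 3).** If $\phi$ does not decay exponentially, then every finite battery fails completely: there are routines that the adversary tells apart with probability arbitrarily close to 1. This happens already for $\phi(s)=e^{-s/\ln(s+2)}$.

The mechanism rests on two ideas. First, it requests extra energy through a randomized alarm, whose probability given everything visible is uniformly small. Dummy requests can then raise this probability to any target. Second, the targets are themselves secret and random, so the controller's estimation errors only shift a continuous secret slightly. These shifts have a finite total effect over infinite time.

The attack plants a faint random polynomial in an otherwise independent load. The controller cannot detect the polynomial in time, but the capacity constraint forces it to pass some of the signal on to the meter.

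### 1.2 Further Related Work

The closest work is [3]. We take two ideas from it: discarding a small amount of energy, and hiding the residue of a correction under a second layer of noise. Our second layer perturbs a table of conditional probabilities instead of a battery level. For single activations, battery mechanisms are related to continual counting, whose optimal error was recently determined [4, 9]. Those results concern neighboring streams, whereas two routines may differ at every step.

Load flattening [15] has no guarantee of our kind. The information-theoretic literature bounds the *rate* at which mutual information leaks. It does so for known load statistics [8, 13, 16] and, in the work of Arrieta, Esnaola and Effros [2], for arbitrary ones. Li, Oechtering and Gündüz [14] study error exponents for testing between two given behaviors when a renewable source is available. Even a zero rate or exponent would allow the adversary to identify the routine eventually. We bound the total advantage over an infinite horizon.

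Our privacy notion is the distribution privacy of Kawamoto and Murakami [11], which is closely related to Pufferfish privacy [12]. Chou, Bloch and Yener [6] make an unknown memoryless source imitate a known one by block coding, without a battery constraint. Our proofs use several standard devices: separating blocks of a mixing process by gaps (see [5]), the second-moment method for mixtures [10], and the argument behind the Johnson bound of coding theory.

### 1.3 Outline of the Paper

Sections 2 and 3 give the definitions. Section 4 constructs the alarm, and Section 5 adds learning. Section 6 gives the lower bounds and the resulting characterization. Section 7 discusses the guarantees, and Section 8 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We write $d_{\rm TV}$ for statistical distance, $z_+=\max(z,0)$, and $C$ for absolute constants. The load is a process $(X_t)_{t\in\mathbb Z}$ with values in $[0,1]$, and $\mathcal F_t=\sigma(X_s:s\le t)$. Metering begins at time 1.

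**Definition 1 (Routines).** *Let $\phi:\{1,2,\dots\}\to[0,1]$ be nonincreasing. The class $\mathcal R_p(\phi,\mu)$ consists of all laws of the load such that:*

1. *the law is invariant under a shift by $p$ steps;*
2. *$\frac1p\sum_{t=1}^p\mathbb E X_t\le\mu$;*
3. *for all $t$ and all $s\ge1$, the conditional law of $(X_u)_{u\ge t+s}$ given $\mathcal F_t$ is almost surely within distance $\phi(s)$ of its unconditional law.*

Condition 3 is $\phi$-mixing [5]. Put $\phi_\tau(s)=2^{-\lfloor s/\tau\rfloor}$ for an integer $\tau\ge1$.

As an example, let the load be emitted by a hidden Markov chain whose transitions and emissions may depend on the time of day. Suppose that, from any two states at any time, the state distributions $\tau$ steps later are within distance $1/2$. Then Condition 3 holds with $\phi_\tau$.

For a mechanism $\mathbb M$, let $\mathbb M(P)$ be the law of its infinite output when the load has law $P$.

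**Definition 2 (Routine Privacy).** *$\mathbb M$ is $(\epsilon,\delta)$-private on a class $\mathcal R$ if, for all $P,P'\in\mathcal R$ and all measurable sets $S$ of streams,*
$$\mathbb M(P)(S)\le e^\epsilon\,\mathbb M(P')(S)+\delta .$$

## 3 Routine-Aware Smart Metering

### 3.1 Capacity and Budget

A *mechanism* chooses the draw $y_t\ge0$ from the loads $x_1,\dots,x_t$ and private coins. The adversary knows the mechanism and sees all draws. The battery starts full, and its level evolves as
$$bl(t)=\min\{c,\ bl(t-1)+y_t-x_t\}.$$
Energy that does not fit is discarded unobserved. The level stays nonnegative exactly when
$$\sum_{t\in I}(x_t-y_t)\le c\qquad\text{for every finite interval } I. \tag{1}$$

**Definition 3 (Resources).** *A mechanism has* capacity $c$ *if (1) holds with probability 1 on every load stream in $[0,1]^{\mathbb N}$. It has* budget $\mu+w$ *on $\mathcal R$ if, for every routine in $\mathcal R$, almost surely $\limsup_T\frac1T\sum_{t\le T}y_t\le\mu+w$.*

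A household of mean $\mu$ thus wastes at most $w$ per step. A household of smaller mean also pays for hiding that difference. Budget 1 is trivial, since one can draw the peak load forever.

### 3.2 Throughput

**Lemma 1.** *Any draw stream can be transformed online, by a fixed deterministic map, into a stream with values in $[0,1]$ and no larger partial sums. The map preserves (1).*

We apply this map as the last step of all our mechanisms. They therefore never need throughput above the peak load, and we may ignore throughput when designing them.

## 4 Privacy-Aware Recharging (Without Learning)

Fix $\mu,w\in(0,1)$ and a multiple $\tau$ of $p$. Throughout Sections 4 and 5, the routine belongs to $\mathcal R_p(\phi_\tau,\mu)$. For a sufficiently large absolute integer $C_0\ge146$, set
$$\ell=\lceil 20/w\rceil,\qquad m=C_0\ell\tau,\qquad \sigma=\tau/m,\qquad \beta=1/(4\ell).$$

**Lemma 2.** *Let $S=X_{t+1}+\dots+X_{t+n}$, where $\tau$ divides $n$, and let $\zeta=S-\mathbb E[S\mid\mathcal F_t]$. Then $|\mathbb E[S\mid\mathcal F_t]-\mathbb ES|\le2\tau$, and $\mathbb E[e^{\lambda\zeta}\mid\mathcal F_t]\le e^{13n\tau\lambda^2}$ for all real $\lambda$. In particular, the conditional second and fourth moments of $\zeta$ are at most $Cn\tau$ and $C(n\tau)^2$.*

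### 4.1 Flags and Alarms

Divide time into *slots* of $m$ steps. Let $U_i$ be the average load in slot $i$, and let $Z_i=U_i-\mu-2\sigma$. At the end of slot $i$, the mechanism updates a *deficit*
$$D_i=\big((1-F_{i-1})D_{i-1}+Z_i\big)_+,\qquad D_0=F_0=0,$$
and then chooses a *flag* $F_i\in\{0,1\}$. In each step of slot $i+1$ it draws
$$V_i=\mu+2\sigma+2F_i .$$
A flag therefore clears the deficit, and the meter stream is a fixed function of the flags.

**Lemma 3.** *If $F_i=1$ whenever $D_i\ge1$, the mechanism has capacity $4m$.*

With a sharp threshold, the chance of a flag could become large at particular times. We instead use the alarm probability
$$\alpha(z)=\min\{1,\ \beta(1-z_+^2)^{-2}\}\quad(z<1),\qquad \alpha(z)=1\quad(z\ge1).$$

**Lemma 4.** *Conditionally on the loads before slot $i$, every $D\ge0$ satisfies*
$$(1-\alpha(D))\,\mathbb E\,\alpha(D+Z_i)\le\alpha(D).$$

### 4.2 Rounds

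**Definition 4 (Round).** *A round of order $j\ge1$ consists of $j$* guard *slots, all flagged, followed by a* body *of $j\ell$ slots. The* history *at body slot $i$ is the string $v$ of the preceding $i-1$ flags of the body.*

*If $\ell$ divides $i$, or if $v$ contains at least $10j$ ones, the flag is forced to be 1. Otherwise $v$ is* free*. At a free history, the flag is the OR of two independent coins: an* alarm *with probability $\alpha(D_i)$, and a* dummy *with probability $d(v)\in(0,1)$.*

Let $\mathcal V_j$ be the set of free histories that are consistent with the forced flags. Counting strings with at most $10j$ ones gives
$$|\mathcal V_j|\le j\ell\,(e\ell/10)^{10j}\le\ell^{11j}. \tag{2}$$

Let $u$ be the vector of slot averages in the body, and let $\Pi$ be its law. By periodicity, $\Pi$ does not depend on the position of the round. The pair $(u,v)$ determines the deficit, and hence the alarm probability $\alpha_v(u)$ at history $v$.

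Write $v'\to b$ if $v'$ is a free proper prefix of $v$ that is followed in $v$ by the bit $b$. Define
$$L_v=\prod_{v'\to0}(1-\alpha_{v'})\prod_{v'\to1}\big(d(v')+(1-d(v'))\alpha_{v'}\big),\qquad a_\Lambda(v)=\frac{\Lambda(L_v\alpha_v)}{\Lambda(L_v)}. \tag{3}$$
Here $\Lambda$ is any law for $u$, $\Lambda(\cdot)$ denotes expectation, and $0/0=0$.

Given $u$, the probability of history $v$ is $L_v(u)\prod_{v'\to0}(1-d(v'))$. Thus $a_\Pi(v)$ is the conditional probability of an alarm given $v$. It depends on the table $d$ only at proper prefixes of $v$.

**Lemma 5.** *For every table $d$ and every $v\in\mathcal V_j$, we have $a_\Pi(v)\le1/\ell$.*

A controller that knew $\Pi$ could now choose the dummies so that each free flag has conditional probability exactly $2/\ell$. It remains to dispense with this knowledge.

## 5 Privacy-Aware Recharging with Learning

### 5.1 The Learning Mechanism

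For $\delta\in(0,1)$, set
$$j_0=\lceil\log_2\ell\rceil+\lceil\log_\ell(20/\delta)\rceil,\qquad n_j=\ell^{72j},\qquad N_j=2n_{j+1}.$$
Time is divided into *epochs* $j=j_0-1,j_0,\dots$, where epoch $j$ has the length of $N_j$ rounds of order $j$. Epoch $j-1$ is long enough to contain $n_j$ rounds of order $j$.

**Definition 5 (Learning Mechanism).** *In the start-up epoch $j_0-1$, all flags are 1. In each epoch $j\ge j_0$, do the following.*

1. *Cut the beginning of epoch $j-1$ into $n_j$ pieces with the shape of a round of order $j$. Let $\hat\Pi$ be the empirical law of the slot averages in their bodies.*
2. *For each $v\in\mathcal V_j$, independently draw a secret target $q(v)$ uniformly from $J=[2/\ell,3/\ell]$.*
3. *In order of increasing length of $v$, set*
$$\hat a(v)=\min\{1/\ell,\ a_{\hat\Pi}(v)\},\qquad d(v)=\frac{q(v)-\hat a(v)}{1-\hat a(v)}\in[1/\ell,3/\ell].$$
4. *Run $N_j$ rounds of order $j$ with the table $d$.*

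### 5.2 Privacy of the Learning Mechanism

If the body has law $\Pi$, the actual conditional probability of a flag at $v$ is
$$\tilde q(v)=1-(1-q(v))\,\frac{1-a_\Pi(v)}{1-\hat a(v)}. \tag{4}$$
An epoch is long enough for the adversary to estimate $\tilde q$ very precisely. This does no harm, because the *distribution* of the table $\tilde q$ hardly depends on the routine.

**Lemma 6.** *There is a set of* accurate *laws, depending on $\Pi$ and $j$, with two properties.*

1. *The empirical law of $n_j$ independent samples from $\Pi$ is accurate with probability at least $1-\ell^{-j}$.*
2. *For every accurate $\hat\Pi$, the law of $\tilde q$ is within distance $\ell^{-j}$ of the uniform law on $J^{\mathcal V_j}$.*

Define a reference law $R_j$ for the flags of epoch $j$ as follows. Draw $q$ uniformly from $J^{\mathcal V_j}$. Then generate $N_j$ independent rounds in which the flag at a free history $v$ has probability $q(v)$. This law does not involve the routine.

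**Lemma 7.** *The flags can be coupled with independent samples from $R_{j_0},R_{j_0+1},\dots$ so that they disagree in epoch $j$ with probability at most $4\ell^{-j}$.*

**Theorem 1.** *Let $\mu,w,\delta\in(0,1)$, and let $p$ divide $\tau$. The learning mechanism has capacity at most $C\tau/w$. On $\mathcal R_p(\phi_\tau,\mu)$, it has budget $\mu+w$ and is $(0,\delta)$-private.*

### 5.3 Start-Up Cost and Single Activations

The long-run budget ignores the cost of the start-up epoch. A somewhat larger battery removes this cost.

**Corollary 1.** *Under the hypotheses of Theorem 1, capacity*
$$O\Big(\frac\tau w\Big(\log^2\frac2w+\log\frac1\delta\Big)\Big)$$
*suffices for the same budget and privacy, together with $\mathbb E\sum_{t\le T}y_t\le(\mu+w)T$ for every $T$ and every routine in the class.*

**Corollary 2.** *Under the hypotheses of Theorem 1, let also $\epsilon'\in(0,1]$ and $\delta'\in(0,1/2)$. Capacity*
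$$O\Big(\frac1w\Big(\tau+\frac1{\epsilon'}\log\frac1{\delta'}\Big)\Big)$$
*suffices for the same budget and privacy, together with $(\epsilon',\delta')$-differential privacy for all pairs of infinite load streams that differ in one step.*

## 6 Limits of Routine Privacy

### 6.1 Capacity

**Theorem 2.** *For every $\mu\in(0,1)$ there is $\kappa>0$ such that the following holds for all $w\in(0,\kappa]$, $\tau\ge1$, $\epsilon<\infty$ and $\delta<1$. Every mechanism that has budget $\mu+w$ and is $(\epsilon,\delta)$-private on $\mathcal R_1(\phi_\tau,\mu)$ needs capacity at least $\kappa\tau/w$.*

### 6.2 Slow Mixing

Theorem 2 exploits large fluctuations in total energy. A second obstruction appears even when dependence is arbitrarily weak, provided that it lasts long enough.

**Theorem 3.** *Let $\mu,w>0$ with $\mu+w<1$, and suppose that $\limsup_{s\to\infty}\frac1s\ln\phi(s)=0$. Let $P_0$ be the law of independent Bernoulli$(\mu/2)$ loads. Every mechanism $\mathbb M$ with finite capacity and with budget $\mu+w$ on $\{P_0\}$ satisfies*
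$$\sup_{P\in\mathcal R_1(\phi,\mu)}d_{\rm TV}\big(\mathbb M(P),\mathbb M(P_0)\big)=1 .$$

### 6.3 The Overall Characterization

**Theorem 4.** *Let $p\ge1$, $\mu,w>0$ with $\mu+w<1$, $0\le\epsilon<\infty$, and $0<\delta<1$. There is a mechanism of finite capacity that has budget $\mu+w$ and is $(\epsilon,\delta)$-private on $\mathcal R_p(\phi,\mu)$ if and only if*
$$\limsup_{s\to\infty}\tfrac1s\ln\phi(s)<0 .$$
*For $\phi=\phi_\tau$ with $p\mid\tau$, fixed $\mu$, and $w\le\kappa(\mu)$, the optimal capacity is $\Theta(\tau/w)$, uniformly in $\epsilon$ and $\delta$.*

## 7 Discussion

**Adversary model.** The adversary is passive, computationally unbounded, and watches forever. It may know that the household follows one of two fully specified routines. The controller knows only $\mu$ and $\tau$, besides $w$ and $\delta$.

**Privacy guarantees.** Routine privacy hides the law of the load. It does not make the meter independent of the realized load, and Corollary 2 is what protects individual activations. A household outside the class is still supplied with energy, but its routine and its budget are not guaranteed. In particular, we do not cover a permanent change of habits.

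**Practical feasibility.** The constants are large, and we have not optimized them. The start-up epoch lasts $(\tau/w)\exp(O(\log^2(2/w)+\log(1/\delta)))$ steps, which is why Corollary 1 matters. Conversion losses and battery aging are not modeled. The results determine what is possible and how capacity scales; they do not give a deployable design.

## 8 Conclusions

We have shown that a finite battery with arbitrarily small excess draw can hide, forever, which routine a household follows among all periodic routines with a given exponential mixing rate and bound on the mean. The controller need not know the routine. For small $w$, the optimal capacity is of order $\tau/w$, and no slower mixing rate admits such a guarantee. Pure privacy ($\delta=0$) and routines that change at unknown times remain open.

## A Postponed Proofs

### A.1 The Mechanism

*Proof of Lemma 1.* Let $Y(t)=\sum_{s\le t}y_s$, and define the new cumulative draw by
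$$\tilde Y(t)=\min_{0\le s\le t}\big(Y(s)+t-s\big)=\min\{Y(t),\ \tilde Y(t-1)+1\}.$$
Its increments lie in $[0,1]$, and $\tilde Y\le Y$.

Consider an interval $(u,t]$, and let $s$ attain the minimum for $t$. If $s\le u$, then $\tilde Y(t)-\tilde Y(u)\ge t-u$, which covers the load. If $s>u$, then $\tilde Y(t)-\tilde Y(u)\ge Y(s)-Y(u)+t-s$. By (1) on $(u,s]$, this is at least the load on $(u,t]$ minus $c$. ∎

*Proof of Lemma 2.* We have $|\mathbb E[X_{t+s}\mid\mathcal F_t]-\mathbb EX_{t+s}|\le\phi_\tau(s)$ and $\sum_{s\ge1}\phi_\tau(s)\le2\tau$. This gives the first claim.

Next reveal the loads $\tau$ steps at a time. In each increment of the Doob martingale of $S$, the newly revealed loads contribute at most $\tau$ in absolute value, and all later loads contribute at most $4\tau$. There are $n/\tau$ increments, so Hoeffding's lemma gives the bound $\exp(25n\tau\lambda^2/2)$. The moment bounds follow. ∎

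*Proof of Lemma 3.* Put $D_i'=(1-F_i)D_i\in[0,1)$. Since $Z_i\le1$, we have $D_i<2$, and so
$$D_i'\ge D_i-2F_i\ge D_{i-1}'+U_i-V_i .$$
Hence $\sum(U_i-V_i)\le1$ over any run of consecutive slots.

Suppose that the complete slots in an interval are $a,\dots,b$. The load on the interval is at most $3m+m\sum_{i=a}^{b-1}U_i$, and the draw is at least $m\sum_{i=a}^{b-1}V_i$. The difference is at most $4m$. An interval with no complete slot has load at most $2m$. ∎

*Proof of Lemma 4.* By Lemma 2, $Z_i$ has nonpositive conditional mean. Thus $Z_i\le\zeta$, where $\zeta$ is the conditionally centered version of $Z_i$. Moreover, $\mathbb E\zeta^2\le C\sigma$ and $\mathbb E\zeta^4\le C\sigma^2$. Since $\alpha$ is nondecreasing, we may replace $Z_i$ by $\zeta$. We may also assume $\alpha(D)<1$.

Let $h(z)=(1-z_+^2)^{-2}$ and $\rho=1-D$. The function $h$ is nondecreasing and continuously differentiable. It is constant for $z\le0$, and $h''(z)\le28(1-z)^{-4}$ on $(0,1)$. We claim that, for all real $z$,
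$$\alpha(D+z)\le\beta\big(h(D)+h'(D)z+224\rho^{-4}z^2\big)+(2z/\rho)^4 .$$
For $z\le\rho/2$, this is Taylor's inequality. For $z>\rho/2$, the last term exceeds 1 and the other terms are nonnegative.

Take expectations and use $\rho^{-4}\le16h(D)^2$. This gives
$$\mathbb E\alpha(D+\zeta)\le\beta h(D)+C(\beta\sigma+\sigma^2)h(D)^2\le\alpha(D)+\alpha(D)^2,$$
because $\sigma/\beta=4/C_0$ is sufficiently small. Finally, $(1-\alpha)(\alpha+\alpha^2)\le\alpha$. ∎

*Proof of Lemma 5.* Let $v$ be the history at body slot $i$. Let $s$ be the position of its last 1, with $s=0$ if there is none. The forced flags ensure that $n=i-s\le\ell$. Along $v$, the deficit restarts after slot $s$. Writing $A_k=\alpha(D_{s+k})$, we have
$$L_v=L'\prod_{k<n}(1-A_k),\qquad \alpha_v=A_n,$$
where $L'\ge0$ depends only on the loads up to slot $s$.

Condition on all loads up to that slot, and put
$$b_k=\mathbb E\Big[A_k\prod_{k'<k}(1-A_{k'})\Big].$$
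Note that $\alpha(z_+)=\alpha(z)$. Lemma 4 therefore gives $b_{k+1}\le b_k$. With $D=0$, it also gives $b_1\le\beta/(1-\beta)\le2\beta$. Consequently,
$$\mathbb E\prod_{k<n}(1-A_k)=1-\sum_{k<n}b_k\ge1-2\beta\ell=\tfrac12,\qquad b_n\le\tfrac1{2\ell}.$$
Multiplying by $L'$ and averaging yields $\Pi(L_v\alpha_v)\le\Pi(L_v)/\ell$. ∎

*Proof of Lemma 6.* For $v\in\mathcal V_j$ and $S\subseteq\{v':v'\to1\}$, define
$$f_{v,S}=\prod_{v'\to0}(1-\alpha_{v'})\prod_{v'\in S}\alpha_{v'} .$$
The functions $f_{v,S}$ and $f_{v,S}\alpha_v$ take values in $[0,1]$ and do not depend on $d$. By (2), there are at most $2^{10j+1}\ell^{11j}\le\ell^{15j}$ of them.

Call $\hat\Pi$ accurate if each of these functions has expectations under $\hat\Pi$ and $\Pi$ that differ by at most $\eta=\ell^{-28j}$. By Chebyshev's inequality and a union bound, the empirical law fails to be accurate with probability at most $\ell^{15j}/(n_j\eta^2)=\ell^{-j}$.

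Now fix an accurate $\hat\Pi$. Expanding (3) shows that, for every $d$, the function $L_v$ is a convex combination of the $f_{v,S}$. Hence the numerator and denominator in (3) are each estimated to within $\eta$, for all tables $d$ simultaneously.

Lemma 5 and $d\in[1/\ell,3/\ell]$ give $\tilde q\in[1/\ell,4/\ell]$. Since $v$ has fewer than $10j$ ones and $\ell\ge20$,
$$\Pi(L_v)\ge\Pr[\text{history }v]\ge\ell^{-10j}(1-4/\ell)^{j\ell}\ge\ell^{-13j}.$$
Truncation at $1/\ell$ can only improve the estimate, by Lemma 5. Therefore, for all choices of $q$,
$$|\hat a(v)-a_\Pi(v)|\le\frac{2\eta}{\Pi(L_v)-\eta}\le\Delta:=4\ell^{-15j}.$$

Order $\mathcal V_j$ by length, and condition on $q$ at all histories before $v$. This fixes $a_\Pi(v)$, $\hat a(v)$, and all earlier entries of $\tilde q$. By (4), $\tilde q(v)$ is then an increasing affine function of the uniform variable $q(v)$, and
$$|\tilde q(v)-q(v)|=\frac{1-q(v)}{1-\hat a(v)}\,|a_\Pi(v)-\hat a(v)|\le\Delta .$$
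So $\tilde q(v)$ is uniform on an interval whose endpoints are within $\Delta$ of those of $J$. Its law is within distance $2\Delta/|J|=2\ell\Delta$ of the uniform law on $J$. Coupling the entries one at a time gives a total distance of at most $2\ell\Delta|\mathcal V_j|\le8\ell^{1-4j}\le\ell^{-j}$. ∎

*Proof of Lemma 7.* Consider $n\le N_j$ consecutive pieces with the shape of a round of order $j$, and condition on everything before the first one. Each body is preceded by a gap of $jm$ steps. Applying the mixing condition to one body at a time shows that their joint law is within distance
$$n\,\phi_\tau(jm)\le\ell^{145j}\,2^{-C_0\ell j}\le\ell^{-j} \tag{5}$$
of $\Pi^{\otimes n}$. By (5) and Lemma 6, the estimate $\hat\Pi$ used in epoch $j$ is inaccurate with probability at most $2\ell^{-j}$.

Let $\mathcal H$ consist of all loads and coins before epoch $j$. It determines $\hat\Pi$. Condition on a value of $\mathcal H$ for which $\hat\Pi$ is accurate. By (5), replacing the bodies in epoch $j$ by independent samples from $\Pi$ changes the law of the flags by at most $\ell^{-j}$.

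After this replacement, the rounds are independent given $q$, because the guard clears the deficit. Their conditional flag probabilities are the entries of $\tilde q$. By Lemma 6, the resulting law of the flags is within $\ell^{-j}$ of $R_j$. Thus
$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\text{flags of epoch }j\mid\mathcal H),\ R_j\big)\le4\ell^{-j}.$$

In each epoch, use fresh randomness to couple the flags maximally with $R_j$, conditionally on $\mathcal H$. Each reference sample then has law $R_j$ given the past, including the earlier reference samples. The reference samples are therefore independent. ∎

*Proof of Theorem 1.* Since $\alpha(D)=1$ for $D\ge1$, Lemma 3 applies on every load stream. The capacity is $4m=O(\tau/w)$.

In the coupling of Lemma 7, the probability that any epoch disagrees is at most
$$5\ell^{-j_0}\le\min\{\delta/4,\ 1/\ell\}. \tag{6}$$
The reference flags do not depend on the routine, and the draws are a fixed function of the flags. Any two output laws are therefore within distance $\delta/2$.

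For the budget, condition the reference process on its tables and consider a round of order $j$. It has $j$ guard flags and $j$ flags at multiples of $\ell$. Its number of free flags is stochastically dominated by $B\sim\mathrm{Bin}(j\ell,3/\ell)$. The limit of $10j$ ones can be reached only if there are at least $9j$ free flags, and
$$\Pr[B\ge9j]\le2^{-9j}\,\mathbb E2^B\le2^{-9j}e^{3j}\le2^{-j}\le1/\ell .$$
The expected number of flags in the round is thus at most $2j+3j+j=6j$. This is at most a fraction $6/\ell$ of its slots.

Given the tables, the rounds are independent, and the $n$th round has length $O(\log n)$ as $n\to\infty$. By Kolmogorov's strong law, the reference flags almost surely have upper density at most $6/\ell$. By Lemma 7 and the Borel–Cantelli lemma, the real flags differ from them in only finitely many epochs. The long-run draw is at most $\mu+2\sigma+12/\ell\le\mu+w$. ∎

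*Proof of Corollary 1.* Let $n_*$ be the number of start-up slots, and put
$$H=\ln(4\ell n_*^2/\delta)=O(\log^2\ell+\log(1/\delta)).$$
During start-up, draw the constant $\mu+2\sigma+1/\ell$. Declare a failure as soon as some run of completed slots has $\sum(Z_i-1/\ell)>H$. After a failure, draw 1 for the rest of the start-up epoch. Begin epoch $j_0$ with $D=F=0$, and continue as before.

On an interval within start-up, the load exceeds the draw by at most $(H+3)m$. With Lemma 3, the total capacity is $(H+7)m$.

Lemma 2 gives $\mathbb E[e^{Z_i-1/\ell}\mid\text{past}]\le e^{13\sigma-1/\ell}\le1$. By Markov's inequality and a union bound over runs, a failure has probability at most $n_*^2e^{-H}=\delta/(4\ell)$. Together with (6), this puts every output law within $\delta/2$ of one fixed law. The long-run budget is unchanged.

Finally, fix $T$. Apart from flags, the expected draw per step is at most $\mu+2\sigma+2/\ell$. We bound the expected number of flags in slots completed by time $T$:

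- Complete reference rounds contribute at most $6T/(m\ell)$.
- An incomplete round contributes at most $T/(m\ell)$, since the preceding epoch is at least $\ell$ times as long as that round.
- Disagreement with the reference flags contributes at most $T/(m\ell)$, by (6).

Each flag costs $2m$. The expected total draw is at most $(\mu+2\sigma+18/\ell)T\le(\mu+w)T$. ∎

*Proof of Corollary 2.* We use the following result of [7]. Let
$$A=\frac1{\epsilon'}\ln\Big(1+\frac{e^{\epsilon'}-1}{2\delta'}\Big).$$
Noise with density proportional to $e^{-\epsilon'|z|}$ on $[-A,A]$ gives $(\epsilon',\delta')$-differential privacy for a real query of sensitivity 1.

Increase $\tau$, if necessary, to the smallest multiple of $p$ that is at least $2A$. This only enlarges the class of routines. With independent such noises $\nu_i$, run the mechanism on
$$U_i'=U_i+(\nu_i-A)/m\in[U_i-\sigma,\ U_i]$$
in place of $U_i$, and add $\sigma$ to each draw. A change in one step affects one slot sum by at most 1. The output is a post-processing of $(U_i')$, so it is differentially private.

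The additional draw preserves Lemma 3. Lemma 4 remains valid because $U_i'\le U_i$ and $\alpha$ is nondecreasing. Independent noise preserves periodicity and (5). Hence Lemmas 5–7 hold with $\Pi$ the law of the noisy averages, where conditioning on the past includes past noise. The long-run draw is at most $\mu+3\sigma+12/\ell\le\mu+w$. ∎

### A.2 The Capacity Lower Bound

*Proof of Theorem 2.* We compare two routines in $\mathcal R_1(\phi_\tau,\mu)$. The first has constant load $\mu$. The second is the stationary binary chain that keeps its value with probability $2^{-1/\tau}$ and otherwise resamples it from Bernoulli$(\mu)$.

For the chain, let $S=\sum_{t=1}^n(X_t-\mu)$, where $\tau\mid n$. All covariances are nonnegative, and those at lags below $\tau$ are at least $\mu(1-\mu)/2$. Thus $\mathbb ES^2\ge\mu(1-\mu)n\tau/2$. Lemma 2 gives $\mathbb ES^4\le C(n\tau)^2$. By Hölder's inequality,
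$$\mathbb ES_+=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\kappa_0\sqrt{n\tau}$$
for some $\kappa_0=\kappa_0(\mu)\in(0,1]$.

Let $G$ be the event that $\sum_{t\in I}y_t\ge\mu|I|-c$ for all intervals $I$. It has probability 1 under the constant routine. By privacy, it has probability at least $(1-\delta)e^{-\epsilon}>0$ under the chain.

Run the mechanism on the chain. On $G$, each block of $n$ steps has draw at least $\mu n+S_+-c$, where $S$ is the centered load of that block. The ergodic theorem and the almost sure budget now give
$$c\ge\kappa_0\sqrt{n\tau}-wn .$$
For $w\le\kappa_0/2$, take $n=\tau\lfloor(\kappa_0/(2w))^2\rfloor$. Then $\sqrt{n/\tau}$ lies between $\kappa_0/(4w)$ and $\kappa_0/(2w)$, so $c\ge\kappa_0^2\tau/(8w)$. The theorem holds with $\kappa=\kappa_0^2/8$. ∎

### A.3 Impossibility under Slow Mixing

*Proof of Theorem 3.* The notation in this proof is independent of Sections 4 and 5. We construct a random routine $P_g$ and a test $S_g$, and show that the test succeeds on average over $g$.

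**Step 1: Parameters.** Choose an integer $b>c$ and a number $\kappa>0$ such that
$$\frac{b(\mu+w)}{b-c}\le1-3\kappa .$$
Let $\xi_t$ be the indicator of $X_t=\dots=X_{t+b-1}=1$. Under $P_0$, its mean is $\pi=(\mu/2)^b$.

Call $t$ *quiet* if $y_t+\dots+y_{t+b-1}<b-c$. By (1), a quiet $t$ has $\xi_t=0$. Since draws are nonnegative, the budget implies that the quiet times have lower density at least $3\kappa$, almost surely under $P_0$. Define the constants
$$\lambda=\pi\kappa,\qquad B=1+\ln(2/\lambda^2).$$

The hypothesis and the monotonicity of $\phi$ give a sequence of integers $k\to\infty$ along which $\ln(1/\phi(2kb))=o(k)$. All limits below are taken along this sequence. Put $K=kb$, and choose an even integer $r=o(k)$ with
$$r\ge\max\{\sqrt k,\ \ln(1/\phi(2K))\}.$$
Set
$$\gamma=e^{-2r},\qquad T=\lceil e^{(2B+6)r}\rceil,\qquad \omega=(r/k)^{r/2}.$$
Every fixed power of $k$ is $e^{o(r)}$. Since $r/k\to0$, we also have $T^2\omega\to0$.

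**Step 2: Features.** For the window of $K$ loads starting at $t$, define
$$\chi_t=k^{-1/2}(\xi_{t+ib}-\pi)_{0\le i<k},\qquad \Phi_t=\chi_t^{\otimes r},\qquad \Psi_t=\Phi_t-\bar\Phi,$$
where $\bar\Phi$ is the mean of $\Phi_t$ under $P_0$. Then $\|\chi_t\|\le1$ and $\|\Psi_t\|\le2$. As $r$ is even, any two windows satisfy
$$\langle\Phi,\Phi'\rangle=\langle\chi,\chi'\rangle^r\ge0. \tag{7}$$

For independent windows under $P_0$, the product $\langle\chi,\chi'\rangle$ is an average of $k$ independent centered variables in $[-1,1]$. Its $r$th moment is at most that of an average of random signs, which is at most $\omega$. Let $\Sigma$ be the covariance matrix of $\Phi_t$. Since $0\preceq\Sigma\preceq\mathbb E\Phi\Phi^{\mathsf T}$,
$$\|\bar\Phi\|^2=\mathbb E\langle\chi,\chi'\rangle^r\le\omega,\qquad \|\Sigma\|_F^2\le\mathbb E\langle\chi,\chi'\rangle^{2r}\le\omega. \tag{8}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^{k^r}$, and define
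$$\Gamma=\big\{g:\ \max|\langle g,\Psi\rangle|\le k,\ \ \|\Sigma g\|\le1/T\big\},$$
where the maximum runs over the at most $2^k$ possible values of $\Psi$. By a Gaussian tail bound and (8),
$$\Pr[g\notin\Gamma]\le2^{k+1}e^{-k^2/8}+T^2\omega\to0 .$$

**Step 3: The routines.** For $g\in\Gamma$, let $Q_g$ be the law on $\{0,1\}^K$ with density $1+\gamma\langle g,\Psi\rangle$ relative to $P_0$.

Mark each integer independently with probability $1/K$. Call $t$ *active* if it is marked and its $K-1$ predecessors are not. This has probability at least $1/(eK)$. Active times are at least $K$ apart, and their indicators at distance at least $K$ are independent.

Start with a load from $P_0$, and overwrite the window at each active time with an independent sample from $Q_g$. Let $P_g$ be the resulting stationary law. We check that $P_g\in\mathcal R_1(\phi,\mu)$ for large $k$.

The mean is at most $(1+\gamma k)\mu/2\le\mu$. Each $X_u$ is a function of independent variables attached to the sites in $(u-2K,u]$. So the mixing coefficient vanishes at lags of at least $2K$.

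For shorter lags, omit the overwriting at active times in $(-K,K]$, of which there are at most two. In the modified process, the loads at times $\le0$ are independent of those at times $\ge1$. Given the marks, the density of the original process relative to the modified one lies in $[1-3\gamma k,1+3\gamma k]$. The same bounds hold after averaging over the marks. Hence every mixing coefficient of $P_g$ is $O(\gamma k)$. For large $k$, this is at most $e^{-r}\le\phi(2K)$, as required.

The test will use only $y_1,\dots,y_{T+K}$. Because the mechanism is online, only the set $\mathcal A$ of active times in $(-K,T+K]$ affects these draws. Note that $|\mathcal A|\le2T$.

In the *null experiment*, the load has law $P_0$, the set $\mathcal A$ is independent of it, and we run the mechanism. We denote this experiment by $\Pr_0$ and $\mathbb E_0$. Let $O$ consist of $\mathcal A$, the loads on $(-K,T+2K]$, and the first $T+K$ draws. Overwriting the windows in $\mathcal A$ gives a law $\Pr_g$ for $O$ with density
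$$L(g)=\prod_{t\in\mathcal A}\big(1+\gamma\langle g,\Psi_t\rangle\big)$$
relative to $\Pr_0$. Under $\Pr_g$, these draws have the law that they have under $\mathbb M(P_g)$. Moreover, $L(g)\ge0$ and $\mathbb E_0L(g)=1$ for all $g$ in the larger set
$$\Gamma^+=\{g:\max|\langle g,\Psi\rangle|\le k+2\}.$$

**Step 4: A short list computed from the meter.** For a binary string $x$ of length $T+K$, put
$$\chi(x)=T^{-1/2}(\chi_1,\dots,\chi_T),\qquad W(x)=\sum_{t=1}^T\Phi_t .$$
Let $z\in\mathbb R^{kT}$ have entry $-(kT)^{-1/2}$ at position $(t,i)$ if $t+ib$ is quiet, and 0 otherwise. The vector $z$ is determined by the draws. Both $z$ and $\chi(x)$ have norm at most 1.

Call $x$ *plausible* if
$$\|W(x)\|\le K\sqrt T\qquad\text{and}\qquad\langle z,\chi(x)\rangle\ge\lambda .$$
In the null experiment, the true load is plausible with probability tending to 1. For the first condition, (8) gives $\mathbb E_0\|W\|^2\le2KT+T^2\omega\le3KT$, and Markov's inequality applies. For the second, $\langle z,\chi(X)\rangle$ equals $\pi$ times the fraction of pairs $(t,i)$ for which $t+ib$ is quiet. With probability tending to 1, this fraction is at least $2\kappa-K/T\ge\kappa$.

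By a fixed rule, choose a maximal family $x^1,\dots,x^n$ of plausible strings such that $\langle\chi(x^a),\chi(x^{a'})\rangle\le\lambda^2/2$ for all $a\ne a'$. Then
$$n^2\lambda^2\le\Big\|\sum_a\chi(x^a)\Big\|^2\le n+n^2\lambda^2/2,$$
so $n\le2/\lambda^2$. The adversary's list consists of the unit vectors $\theta_a=W(x^a)/\|W(x^a)\|$. By (7), they are well defined and have nonnegative inner product with every $\Phi_t$.

If $X$ is plausible, then $\langle\chi(X),\chi(x^a)\rangle>\lambda^2/2$ for some $a$. This follows from maximality if $X$ is outside the family, and from $\|\chi(X)\|\ge\lambda$ otherwise. For this $a$, put
$$\rho_t=\langle\chi_t(X),\chi_t(x^a)\rangle^r\in[0,1].$$
Jensen's inequality gives $\sum_{t\le T}\rho_t\ge T(\lambda^2/2)^r$. By (7) and plausibility, $\langle\theta_a,\Phi_t\rangle\ge\rho_t/(K\sqrt T)$.

Condition on the loads and draws. The sum of $\rho_t$ over $t\in\mathcal A\cap[1,T]$ has mean at least $T(\lambda^2/2)^r/(eK)$ and variance at most $2KT$. By Chebyshev's inequality and the choice of $T$, it exceeds half its mean with probability tending to 1. In that case, for large $k$,
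$$\gamma\sum_{t\in\mathcal A}\langle\theta_a,\Phi_t\rangle\ge\gamma\sqrt T\,e^{-Br}\ge e^r. \tag{9}$$
Let $\mathcal G$ be the event that the left side of (9) is at least $e^r$ for some member of the list. It depends only on $O$, and we have shown that $\Pr_0[\mathcal G]\to1$.

**Step 5: The controller cannot react in time.** Put $\bar L=\mathbb E_g[1_\Gamma(g)L(g)]$. The windows in $\mathcal A$ are disjoint. Hence, for an independent copy $g'$ of $g$,
$$\mathbb E_0\bar L^2=\mathbb E\Big[1_\Gamma(g)1_\Gamma(g')\big(1+\gamma^2\langle g',\Sigma g\rangle\big)^{|\mathcal A|}\Big].$$
On $\Gamma\times\Gamma$ the base is nonnegative, being the expectation of a product of two densities. Apply $1+u\le e^u$, drop $1_\Gamma(g')$, and integrate over $g'$. This gives
$$\mathbb E_0\bar L^2\le\mathbb E\Big[1_\Gamma(g)\exp\big(\tfrac12|\mathcal A|^2\gamma^4\|\Sigma g\|^2\big)\Big]\le e^{2\gamma^4}\le2 .$$
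By the Cauchy–Schwarz inequality,
$$\mathbb E_g\big[1_\Gamma\,{\Pr}_g[\mathcal G^c]\big]\le\sqrt{2\,{\Pr}_0[\mathcal G^c]}\to0. \tag{10}$$

**Step 6: The test.** Let $S_g$ be the set of draw streams whose list contains a vector $\theta$ with $|\langle g,\theta\rangle|>k$. In the null experiment, the list is independent of $g$. Thus
$$\mathbb E_g\,\mathbb M(P_0)(S_g)\le4\lambda^{-2}e^{-k^2/2}\to0. \tag{11}$$

Now fix an outcome $O\in\mathcal G$ and a list member $\theta$ that witnesses $\mathcal G$. Suppose that $g\in\Gamma$ and $|\langle g,\theta\rangle|\le k$. Then $g+\theta\in\Gamma^+$, and
$$\frac{L(g+\theta)}{L(g)}=\prod_{t\in\mathcal A}\Big(1+\frac{\gamma\langle\theta,\Phi_t\rangle-\gamma\langle\theta,\bar\Phi\rangle}{1+\gamma\langle g,\Psi_t\rangle}\Big).$$
The denominators lie in $[1/2,2]$. Also $\gamma\langle\theta,\Phi_t\rangle\in[0,1]$, and $\gamma|\langle\theta,\bar\Phi\rangle|\le\sqrt\omega$ by (8). The logarithm of each factor is therefore at least $\frac14\gamma\langle\theta,\Phi_t\rangle-4\sqrt\omega$. By (9),
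$$\ln\frac{L(g+\theta)}{L(g)}\ge\frac{e^r}4-8T\sqrt\omega\ge\frac{e^r}5 .$$

The Gaussian density $\varphi$ satisfies $\varphi(g+\theta)\ge e^{-k-1}\varphi(g)$ for such $g$. Translating the integration variable by $\theta$ gives
$$\int_{\Gamma\cap\{|\langle g,\theta\rangle|\le k\}}L(g)\varphi(g)\,dg\ \le\ e^{k+1-e^r/5}\int_{\Gamma^+}L(g)\varphi(g)\,dg .$$
The domain on the left contains every $g\in\Gamma$ for which the draws lie outside $S_g$. The integral on the right has null expectation at most 1. Averaging over $O$, we obtain
$$\mathbb E_g\big[1_\Gamma\,{\Pr}_g[\mathcal G\cap S_g^c]\big]\le e^{k+1-e^r/5}\to0. \tag{12}$$

Combine (10), (11) and (12) with $\Pr[g\in\Gamma]\to1$. For each large $k$ in the sequence, there is then a choice of $g\in\Gamma$ such that
$$\mathbb M(P_g)(S_g)\to1\qquad\text{and}\qquad\mathbb M(P_0)(S_g)\to0 .$$
This proves the theorem. ∎

*Proof of Theorem 4.* Suppose that the limit superior is negative. Then $\phi(s)\le e^{-as}$ for some $a>0$ and all $s\ge s_0$. Any multiple $\tau$ of $p$ with $\tau\ge\max\{s_0,1/a\}$ satisfies $\phi\le\phi_\tau$, so Theorem 1 applies.

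Otherwise the limit superior is 0, since $\phi\le1$. The class $\mathcal R_p(\phi,\mu)$ contains $\mathcal R_1(\phi,\mu)$, including $P_0$. Theorem 3 gives routines and sets for which the two probabilities in Definition 2 tend to 1 and 0. This excludes every $\epsilon<\infty$ and $\delta<1$.

The capacity statement follows from Theorems 1 and 2 and the same inclusion. ∎
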